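# The signal-noise ratio in deconvolution with penalised MLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconvolution methods estimate a density from observations contaminated by additive error. In simulations, penalised maximum likelihood (P-MLE) beats Fourier-based methods by a margin that grows as the signal-noise ratio falls. In this paper, we calculate this margin for normal errors, when the true density has Sobolev smoothness $\beta$ and at most normal tails. If the signal-noise ratio is $\rho$ and $\cosh\theta=1+1/\rho$, then the worst-case mean integrated squared error of P-MLE is asymptotically $(\frac12\rho\,\theta\tanh\theta)^\beta$ times that of the best Fourier kernel estimator, and no estimator does better. P-MLE achieves this without knowing the smoothness or the tails, even when the error distribution is replaced by a raw error sample. It remains exactly minimax as $\rho\to0$, for as long as uniformly consistent estimation is possible. At still lower ratios, we show that it converges to the smoothest density compatible with an even number of moments.

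## 1 Introduction

Many quantities can only be recorded with error. In the simplest model for this, we observe $Y=X+E$, where $X$ is the quantity of interest and $E$ is an independent error. Deconvolution is the recovery of the density of $X$ from $n$ observations of $Y$. Its difficulty depends on $n$, and on the size of $X$ relative to $E$, which is measured by the signal-noise ratio (SNR).

In this paper, we look at how the SNR affects the P-MLE of Cai, Gu and Kenney (2021), which maximises the log-likelihood minus a multiple of $\int (f'')^2$. They compared it with two Fourier-based packages in 63 scenarios at each of three noise levels, corresponding to SNRs of 4, 1 and 0.25. P-MLE was significantly the best in 40, 52 and 61 of these scenarios respectively. Their theorem concerns the density of $Y$, so it does not explain this pattern. We ask whether the pattern is a small-sample effect, or whether the risk of P-MLE is really a different function of the SNR.

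The classical theory suggests a small-sample effect. For normal errors, the Fourier kernel estimator (Stefanski and Carroll, 1990) already has the optimal logarithmic rate (Carroll and Hall, 1988; Fan, 1991). Over classes defined by smoothness alone, Fourier methods even have the optimal constant (Efromovich, 1997; Butucea and Tsybakov, 2008). Kent and Ruppert (2022) obtain the classical rate for a least-squares estimator with a smoothness penalty.

It is known that more can be done under other assumptions. Meister (2007) constructs an estimator with a faster rate for compactly supported densities. Kim and Sen (2026) and Di Marzio et al. (2026) prove polynomial rates for likelihood methods when the true density is itself a normal mixture. The work closest to ours is by Wager (2015), who studies perturbations of size $n^{-1/2}$ of a known normal density, and shows that a log-polynomial MLE is minimax up to a constant factor.

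There has also been work in which the noise level varies. Katsevich and Bandeira (2023) show that at low SNR, maximum likelihood in normal mixture models matches moments one after another. Xiong, Ju and Rao (2026) let the scale of Laplace errors depend on $n$ for the unpenalised MLE. None of these results gives the risk of P-MLE, or the exact minimax risk for densities with normal tails, as a function of the SNR.

We find both of these, and they are the same. Where the risk of a Fourier estimator contains the factor $1/\rho$, the risk of P-MLE contains a smaller factor, which grows only like $\frac12\log(1/\rho)$. The gain comes from the non-negativity constraint, which lets P-MLE recover frequencies that division by the error characteristic function cannot reach.

The paper is arranged as follows. In Section 2, we define the estimators. We state our results in Section 3, with proofs in the appendix. In Section 4, we evaluate the improvement numerically. Section 5 contains our conclusions.

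## 2 Penalised likelihood and Fourier estimators

Let $\phi_\sigma$ be the density of $\mu=N(0,\sigma^2)$. We observe an i.i.d. sample $y_1,\dots,y_n$ from $g_0=f_0*\mu$, and want to estimate $f_0$. The noise level $\sigma$ may be fixed or may depend on $n$, but we always assume $\sigma\ge\sigma_0$ for some $\sigma_0>0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$, and set
$$\chi_f(t)=\int e^{itx}f(x)\,dx,\qquad \psi_\beta(f)=\frac1{2\pi}\int|t|^{2\beta}|\chi_f(t)|^2\,dt .$$
The smoothness penalty is $\psi(f)=\psi_2(f)=\|f''\|^2$. Let $\mathcal D$ be the set of densities with $\psi(f)<\infty$.

### 2.1 P-MLE

The P-MLE $\hat f$ is the minimiser over $\mathcal D$ of
$$J(f)=-\ell(f)+\lambda_n\psi(f),\qquad \ell(f)=\sum_{i=1}^n\log (f*\hat\mu)(y_i).$$
Cai, Gu and Kenney restrict $f$ to a finite interval for computational reasons. We use the whole line, so that the estimator is given no information about the tails. Lemma 1 shows that it is well defined.

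We treat both of their choices of $\hat\mu$. In the *known case*, $\hat\mu=\mu$. In the *sample case*, which they use in their simulations, $\hat\mu$ is the empirical distribution of an independent pure error sample of size $n$. Our conditions on $\lambda_n$ are stated in terms of
$$\Lambda_n=\begin{cases}\log^3n&\text{in the known case,}\\ \sigma^3\log^5n&\text{in the sample case.}\end{cases}$$

### 2.2 Fourier estimators

A *Fourier estimator* is a function $\tilde f_w\in L^2$ whose Fourier transform is
$$w(t)\,e^{\sigma^2t^2/2}\,\frac1n\sum_{j=1}^ne^{ity_j},$$
for some non-random weight function $w$. This includes every deconvolution kernel estimator and spectral cut-off estimator with a non-random bandwidth.

### 2.3 The signal-noise ratio

Fix $\beta\ge2$, $\tau>0$ and $A>1$. Let $L_0$ be the infimum of $\psi_\beta(f)$ over densities $f\le A\phi_\tau$. For $L>L_0$, let
$$\mathcal F=\{\text{densities } f:\ f\le A\phi_\tau,\ \psi_\beta(f)\le L\}.$$
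We define the SNR $\rho$, and a parameter $\theta>0$, by
$$\rho=\frac{\tau^2}{\sigma^2},\qquad \cosh\theta=1+\frac1\rho .$$
Thus we measure the signal by the scale of its tails. When $A$ is close to 1, every density in $\mathcal F$ has variance close to $\tau^2$, so $\rho$ is close to the usual ratio of variances. Both kinds of estimator are translation equivariant, so centring the class at zero is no restriction.

## 3 Theory

In this section, we give the large-sample risk of both methods. We write $a_n\sim b_n$ when $a_n/b_n\to1$.

**Theorem 1.** *Suppose that $\log\sigma=o(\log n)$, that $\log\lambda_n=o(\log n)$, and that $\lambda_n/(\Lambda_n\log^pn)\to\infty$ for every $p$. Then in both the known case and the sample case,*
$$\sup_{f_0\in\mathcal F}\mathbb E\|\hat f-f_0\|^2\ \sim\ \inf_{\tilde f}\sup_{f_0\in\mathcal F}\mathbb E\|\tilde f-f_0\|^2\ \sim\ (L-L_0)\left(\frac{\tau^2}{\log n}\cdot\frac{\theta\tanh\theta}{2}\right)^{\beta},$$
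*where the infimum is over all estimators, including those that use $\sigma$ and $\mathcal F$. If $\log\sigma/\log n$ does not tend to zero, then the minimax risk does not tend to zero.*

For fixed $\sigma$, the single choice $\lambda_n=\exp\sqrt{\log n}$ satisfies the conditions in both cases. P-MLE is then exactly asymptotically minimax for all $\beta$, $L$, $A$ and $\tau$ at once. In the sample case, it does not even use the fact that the errors are normal.

**Theorem 2.** *If $\sigma^2=o(\log n)$, then*
$$\inf_w\sup_{f_0\in\mathcal F}\mathbb E\|\tilde f_w-f_0\|^2\sim(L-L_0)\left(\frac{\tau^2}{\log n}\cdot\frac1\rho\right)^\beta .$$
*Otherwise, there is no $f_0\in\mathcal F$ at which the risk of a sequence of Fourier estimators tends to zero.*

Theorem 2 is the classical constant: normal tails are of no help to a Fourier estimator. Together, the theorems show that Fourier estimators need $1/\rho=o(\log n)$ for consistency, while P-MLE needs only $1/\rho=n^{o(1)}$.

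When $1/\rho$ is as large as a power of $n$, we can still say what P-MLE estimates. Let $m_i(f)=\int x^if(x)\,dx$, and for $j\ge1$ let
$$\mathcal M_j=\{f\in\mathcal D:\ m_i(f)=m_i(f_0)\text{ for }i<2j,\ \ m_{2j}(f)\le m_{2j}(f_0)\}.$$

**Theorem 3.** *Fix a density $f_0\le A\phi_\tau$ and an integer $j\ge1$. Then $\psi$ has a unique minimiser $f_{[j]}$ on $\mathcal M_j$. Suppose that $\sigma\to\infty$, $\lambda_n/\Lambda_n\to\infty$,*
$$\sigma^{4j}=o(n/\lambda_n)\qquad\text{and}\qquad n/\lambda_n=o(\sigma^{4j+4}).$$
*Then in both cases, $\|\hat f-f_{[j]}\|_1+\psi(\hat f-f_{[j]})\to0$ in probability.*

Terrell (1990) showed that among densities with a given variance, $\psi$ is minimised by the triweight density. Dilation reduces $\psi$, so if $f_0$ has mean $m$ and variance $v_0$, then
$$f_{[1]}(x)=\frac{35}{96\sqrt{v_0}}\left(1-\frac{(x-m)^2}{9v_0}\right)_+^3 .$$
Thus for $n/\lambda_n$ anywhere between $\sigma^4$ and $\sigma^8$, P-MLE returns the same symmetric shape, whatever the truth is. There is no transition at $\sigma^6$, where one would expect skewness to appear. The reason is that a vanishing amount of distant mass can adjust the third moment at no cost in smoothness.

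The full proofs are in the appendix. The main steps are the following.

1. We show that the squared Hellinger distance from $\hat f*\mu$ to $g_0$ is $O(\lambda_n/n)$. In the known case, this is a covering argument of the kind used by Ghosal and van der Vaart (2001) and Zhang (2009). In the sample case, we also decompose $\hat f$ into its level sets.

2. We diagonalise the convolution using Mehler's formula. Polyanskiy and Wu (2021) used this diagonalisation for lower bounds in empirical Bayes problems, following the use of Hermite functions by Kim (2014). It shows that about $\log n/\theta$ Hermite coefficients of $(\hat f-f_0)/\phi_\tau$ are small.

3. This is not enough by itself, because $\hat f$ need not have normal tails. We use $\hat f\ge0$, in the spirit of the Chebyshev–Markov inequalities, to deduce that $\chi_{\hat f}(t)$ is accurate for $t^2$ almost as large as $2\log n/(\tau^2\theta\tanh\theta)$.

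4. The penalty controls the remaining frequencies. A perturbation by one Hermite function shows that no estimator can reach further.

## 4 Size of the improvement

By Theorems 1 and 2, the ratio of the two worst-case risks is asymptotic to $r(\rho)^\beta$, where
$$r(\rho)=\frac{\rho\,\theta\tanh\theta}{2}=\frac{\tanh\theta}{\theta}\cdot\frac{\theta^2/2}{\cosh\theta-1}.$$
Both factors on the right decrease from 1 to 0 as $\theta$ increases. P-MLE is therefore strictly better at every SNR, and its advantage increases as the SNR falls. Since the risks are logarithmic in $n$, a constant factor is worth a power of the sample size. For fixed $\rho$, a Fourier estimator needs $n^{1/r(\rho)+o(1)}$ observations to match P-MLE with $n$.

| SNR | $r(\rho)$ | Risk ratio for $\beta=2$ | Equivalent Fourier sample size |
|---|---|---|---|
| 4 | 0.832 | 0.692 | $n^{1.20}$ |
| 1 | 0.570 | 0.325 | $n^{1.75}$ |
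| 0.25 | 0.281 | 0.079 | $n^{3.56}$ |

The ordering agrees with the simulations described in Section 1. These are worst-case limits, so they should not be read as predictions for a particular density and sample size.

## 5 Conclusion

We have shown that for normal errors and normal tails, the advantage of P-MLE at low SNR persists in large samples. We have calculated it exactly, and shown that no estimator can improve on it. We have also found the limit of P-MLE when the noise is too large for consistent estimation.

Several issues remain. Our results are for the exact optimiser with a non-random $\lambda_n$, so they do not cover cross-validation, or the finite set of non-negativity constraints used in computation. Theorem 2 does not cover data-driven bandwidths or non-linear corrections. Finally, our constant relies on Mehler's formula, and other error distributions would need a different calculation.

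## A Proofs

By rescaling, we may take $\tau=1$, and we write $\phi=\phi_1$ and $\lambda=\lambda_n$. The true density always satisfies $f_0\le A\phi$. Positive constants $c$ and $C$ may change between occurrences. They depend on the fixed parameters, but not on $n$ or $\sigma$, nor (before Section A.6) on $f_0$. For a density $f$, we set
$$d(f)^2=\int\left(\sqrt{f*\mu}-\sqrt{g_0}\right)^2 .$$

### A.1 Preliminary Results

#### A.1.1 The smoothness penalty

If $f\ge0$ and $\int f\le1$, then $|\chi_f|\le1$. Plancherel's identity and the inequality $\|h\|_\infty^2\le\|h\|\|h'\|$ give
$$\max\left(\|f\|^2,\|f'\|^2,\|f\|_\infty^2,\|f'\|_\infty^2\right)\le1+\psi(f).\tag{1}$$

**Lemma 1.** *$J$ has a unique minimiser $\hat f$ on $\mathcal D$. It satisfies $2\lambda\psi(\hat f)\le n$, and*
$$2\lambda\langle\hat f'',\hat f''-f''\rangle\le\ell(\hat f)-\ell(f)\qquad\text{for all }f\in\mathcal D .$$

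*Proof.* We first minimise over non-negative functions with integral at most 1. By (1), $\ell(f)\le\frac n2\log(1+\psi(f))$, so a minimising sequence is bounded in the Sobolev space $H^2$. The constraint set is closed and convex, and each $(f*\hat\mu)(y_i)$ is a continuous linear functional of $f$. A weak limit point $\hat f$ is therefore a minimiser. It is unique because $\psi$ is strictly convex.

If $\int\hat f<1$, we may add a small multiple of $\phi_R$. The derivative of $J$ in this direction is the sum of a negative term of exact order $R^{-1}$ and $2\lambda\langle\hat f'',\phi_R''\rangle=O(R^{-5/2})$. This is negative for large $R$, which is impossible. Hence $\hat f\in\mathcal D$.

The derivative of $J(t\hat f)$ at $t=1$ is $-n+2\lambda\psi(\hat f)$, and it cannot be positive. Finally, by concavity of $\ell$,
$$0\le J(\hat f+t(f-\hat f))-J(\hat f)\le t\{\ell(\hat f)-\ell(f)\}+2t\lambda\langle\hat f'',f''-\hat f''\rangle+O(t^2).$$
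Dividing by $t$ and letting $t\downarrow0$ completes the proof. ∎

The next lemma is a form of an inequality of Lions and Villani (1995).

**Lemma 2.** *If $f\in\mathcal D$, the variation of $\sqrt f$ on an interval of length $B$ is at most $B^{3/4}\psi(f)^{1/4}$.*

*Proof.* For $\varepsilon>0$, integration by parts gives
$$\int\frac{(f')^4}{(f+\varepsilon)^2}=3\int\frac{(f')^2f''}{f+\varepsilon}.$$
By Cauchy–Schwarz, the left side is at most $9\psi(f)$. Now apply Hölder's inequality to $(\sqrt{f+\varepsilon})'$, and let $\varepsilon\to0$. ∎

#### A.1.2 Hermite functions

Let $h_0,h_1,\dots$ be the Hermite functions. They form an orthonormal basis of $L^2$, they satisfy $|h_k|\le1$, and $h_k(x)$ is $e^{-x^2/2}$ times a polynomial of degree $k$ with the parity of $k$. We use the generating function, Mehler's formula, and the local asymptotic formula (Szegő, 1975):
$$\sum_kh_k(x)\frac{z^k}{\sqrt{k!}}=\pi^{-1/4}\exp\left(-\frac{x^2}2+\sqrt2zx-\frac{z^2}2\right),\tag{2}$$
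$$\sum_ke^{-k\theta/2}h_k(x)h_k(y)=\frac1{\sqrt{\pi(1-e^{-\theta})}}\exp\left(-\frac{x^2+y^2}{2\tanh(\theta/2)}+\frac{xy}{\sinh(\theta/2)}\right),\tag{3}$$
$$h_k(x)=\pi^{-1/2}(2/k)^{1/4}\left\{\cos\left(\sqrt{2k+1}\,x-k\pi/2\right)+o(1)\right\}.\tag{4}$$
Formula (4) holds uniformly on bounded intervals.

**Lemma 3.** *For $0<a\le1$, real $\omega$ and $k\ge1$,*
$$\left|\int e^{i\omega x-a^2x^2/2}h_k(x)\,dx\right|\le Ck^{1/4}\exp\left\{-\frac{a^2}4\left(\sqrt{2k}-|\omega|\right)^2\right\}.$$

*Proof.* Call the integral $c_k$. By (2), $\sum c_kz^k/\sqrt{k!}$ is a bounded constant times
$$\exp\left(-\frac{z^2}2+\frac{(\sqrt2z+i\omega)^2}{2(1+a^2)}\right).$$
Writing $\sqrt2z=p+iq$, the real part of the exponent is
$$\frac{|z|^2}2-\frac{a^2p^2+(q+\omega)^2}{2(1+a^2)}\le\frac{|z|^2}2-\frac{a^2}4\left(\sqrt2|z|-|\omega|\right)^2 .$$
The result follows from Cauchy's estimate on $|z|=\sqrt k$ and Stirling's formula. ∎

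From now on, we set
$$v=1+\sigma^2=\cosh\theta,\qquad a^2=\tanh\theta,\qquad s^2=e^\theta\sinh\theta,\qquad \gamma=\phi*\phi_\sigma,$$
and $e_k(x)=a^{-1/2}h_k(x/a)$. Note that $\theta\ge c$, $c\le a<1$ and $s\ge av$. Since $a^{-2}-1=s^{-2}$, the function $e_k/\phi$ is a polynomial of degree $k$ times $e^{-x^2/(2s^2)}$.

**Lemma 4.** *Let $f$ be any density, and put $u=f-f_0$ and $d=d(f)$. For every $k\ge0$:*

*(i) $\int\{(\phi e_k)*\phi_\sigma\}^2/\gamma\le Ce^{-k\theta}$.*

*(ii) $\left|\int ue_k/\phi\right|\le C(de^{k\theta/2}+d^2e^{k\theta})$.*

*(iii) If $de^{k\theta/2}\le1$, then $\left|\int x^ke^{-x^2/(2s^2)}u(x)\,dx\right|\le C_kde^{k\theta/2}$.*

*Only the constant in (iii) depends on $k$.*

*Proof.* Let $b^2=2v\tanh(\theta/2)$ and $\tilde e_k(y)=b^{-1/2}h_k(y/b)$. Using $\sigma^2=2\sinh^2(\theta/2)$, we have
$$\frac{\coth(\theta/2)}{a^2}=1+\frac1{\sigma^2},\qquad\frac{\coth(\theta/2)}{b^2}=\frac1{\sigma^2}-\frac1{2v},\qquad ab\sinh(\theta/2)=\sigma^2 .$$
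Therefore (3) gives
$$\frac{\phi(x)\phi_\sigma(y-x)}{\sqrt{\gamma(y)}}=\sum_k\kappa_ke_k(x)\tilde e_k(y),\qquad\kappa_k^2=\frac{\sqrt v\,(1-e^{-\theta})}{2\sqrt\pi\,\sigma}\,e^{-k\theta}.$$
Since $\sigma\ge\sigma_0$, we have $c\le\kappa_k^2e^{k\theta}\le C$. Let $\Phi_k=\tilde e_k/\sqrt\gamma$, so that $\int\Phi_k^2\gamma=1$. Integrating the expansion against $e_k(x)$, and against $\tilde e_k(y)$, gives
$$(\phi e_k)*\phi_\sigma=\kappa_k\gamma\Phi_k,\qquad\Phi_k*\phi_\sigma=\kappa_ke_k/\phi .$$
The first identity proves (i). It also shows that $\|\Phi_k\|_\infty\le\|e_k\|_\infty/\kappa_k$.

For (ii), let $g=f*\mu$, and write
$$g-g_0=(\sqrt g-\sqrt{g_0})^2+2\sqrt{g_0}(\sqrt g-\sqrt{g_0}).$$
The second identity and $g_0\le A\gamma$ give
$$\kappa_k\left|\int ue_k/\phi\right|=\left|\int\Phi_k(g-g_0)\right|\le\|\Phi_k\|_\infty d^2+2\sqrt A\,d .$$
Part (iii) follows because $x^ke^{-x^2/(2s^2)}$ is a linear combination of $e_0/\phi,\dots,e_k/\phi$, with coefficients bounded in terms of $k$. ∎

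### A.2 Bounding the Likelihood

In this section, $n$ is large and $\Lambda_n\le\lambda\le n$. We set
$$B=C_0\sigma\sqrt{\log n},\quad S=[-3B,3B],\quad\zeta=\frac1{n\sigma},\quad\eta=\frac{\log n}n,\quad\nu=\frac\eta\zeta=\sigma\log n,\quad\Delta=\hat\mu-\mu .$$
We choose $C_0$ so that $A\phi(B)\le n^{-4}$, and so that $A\phi$, $\phi_\sigma$ and $A\gamma$ each have mass at most $n^{-4}$ outside $[-B,B]$. With probability $1-O(n^{-2})$, all the observations and all the sampled errors lie in $[-B,B]$, and
$$|\Delta(I)|\le C\left(\sqrt{\eta\,\mu(I)}+\eta\right)\quad\text{for every interval }I.\tag{5}$$
To see (5), apply Bernstein's inequality to the $O(n^2)$ intervals whose ends are quantiles of $\mu$ at multiples of $1/n$. Any other interval lies between two of these (allowing the empty one) whose probabilities differ by at most $2/n$. We work on this event.

**Lemma 5.** *There is a set $\mathcal U$ of at most $\exp(\log^3n)$ functions such that for each density $f$, some $U\in\mathcal U$ satisfies $\zeta\le U-f*\mu\le2\zeta$ on $S$.*

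*Proof.* By rescaling, we may take $\sigma=1$. Then $g=f*\mu$ satisfies
$$|g^{(m)}|\le\frac1{2\pi}\int|t|^me^{-t^2/2}\,dt\le m!.$$
Cover $S$ by $O(\sqrt{\log n})$ unit intervals. On each one, take the Taylor polynomial of $g$ of degree $\lceil2\log n\rceil$ at the midpoint, and round its coefficients, which lie in $[-1,1]$, to multiples of $\zeta/10$. The total error is at most $\zeta/2$, and we add $3\zeta/2$. The number of possible results is $\exp O(\log^{5/2}n)$. ∎

For the sample case, divide $[-2B,2B]$ into $n^4$ equal cells. Given $f\in\mathcal D$, let $f^\flat$ equal the infimum of $f$ on each cell, and zero outside $[-2B,2B]$. Let $\mathcal I_z$ be the set of component intervals of $\{f^\flat>z\}$, and let $N(z)$ be their number. Then
$$f^\flat=\int_0^\infty\sum_{I\in\mathcal I_z}1_I\,dz.\tag{6}$$

**Lemma 6.** *Let $\Psi=1+\psi(f)$ and $N_1=\int N(z)\,dz$. Then*
$$N_1\le C\sqrt{B\Psi},\qquad\int N(z)z^{-1/2}\,dz\le CB\Psi,\qquad|f^\flat*\Delta|\le C\left(\sqrt{\eta N_1\,(f*\mu)}+\eta N_1\right).$$

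*Proof.* The total variations of $f^\flat$ and $\sqrt{f^\flat}$ are $2N_1$ and $\int N(z)z^{-1/2}dz$. They exceed the variations of $f$ and $\sqrt f$ on $[-2B,2B]$ by at most $2\|f\|_\infty$ and $2\|f\|_\infty^{1/2}$. The first two bounds now follow from (1) and Lemma 2. For the third, insert (5) into (6) and use Cauchy–Schwarz, noting that
$$\int\sum_{I\in\mathcal I_z}\mu(y-I)\,dz=(f^\flat*\mu)(y)\le(f*\mu)(y).\qquad∎$$

Let $\ell_0=\sum_i\log g_0(y_i)$.

**Proposition 7.** *With probability $1-O(n^{-2})$, every $f\in\mathcal D$ satisfies*
$$\ell(f)-\ell_0\le-\frac n{16}d(f)^2+C\Lambda_n(1+\psi(f)).$$

*Proof.* Let $g=f*\mu$, $d=d(f)$, $\Psi=1+\psi(f)$ and $\bar g=(g+g_0)/2$. Choose $U\in\mathcal U$ with $\zeta\le U-\bar g\le2\zeta$ on $S$. We only need members of $\mathcal U$ with $U\ge\max(\zeta,g_0/2)$, so we discard the others. We have
$$\frac12\log\frac{f*\hat\mu}{g_0}\le\log\frac{f*\hat\mu+g_0}{2g_0}\le\log\frac U{g_0}+\frac{f*\Delta}{2U},$$
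and so
$$\ell(f)-\ell_0\le2\sum_i\log\frac U{g_0}(y_i)+\sum_i\frac{f*\Delta}U(y_i).\tag{7}$$

Since $|\sqrt{\bar g}-\sqrt{g_0}|\ge\frac14|\sqrt g-\sqrt{g_0}|$ and $g_0\le2\bar g$,
$$\int_S\sqrt{Ug_0}\le\int\sqrt{\bar gg_0}+\int_S(U-\bar g)\le1-\frac{d^2}{32}+12B\zeta .$$
By Markov's inequality, with probability at least $1-\exp(-\log^3n)$, every $U\in\mathcal U$ satisfies
$$\prod_i\left(1_S\sqrt{U/g_0}\right)(y_i)\le\exp(2\log^3n)\left(\int_S\sqrt{Ug_0}\right)^n .$$
The first term in (7) is then at most $-nd^2/8+C\log^3n$. This proves the known case.

In the sample case, let $D=f^\flat*\Delta$. As $y_i$ and the sampled errors lie in $[-B,B]$,
$$(f*\Delta)(y_i)\le D(y_i)+4Bn^{-4}\|f'\|_\infty .$$
The last term contributes at most $C\Lambda_n\Psi$ to (7). It remains to bound $\sum_i(D/U)(y_i)$. We condition on the error sample, and treat the mean and the deviation from the mean separately.

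For the mean, Lemma 6 gives $D^2/U\le C\eta\nu B\Psi$, so $n\int_SD^2/U\le C\Lambda_n\Psi$. Also,
$$\int_S\frac{(U-g_0)^2}U\le2d^2+CB\zeta,\qquad\int_SD=\int_{S^c}f^\flat*\mu\le n^{-4}.$$
Hence by Cauchy–Schwarz,
$$n\int_S\frac{Dg_0}U=n\int_SD+n\int_S\frac{D(g_0-U)}U\le\frac{nd^2}{16}+C\Lambda_n\Psi .$$

For the deviation, let $I$ be a union of consecutive cells, and let $U\in\mathcal U$. Set
$$\xi(y)=1_S(y)\frac{\Delta(y-I)}{U(y)},\qquad r=\sup_{y\in S}\frac{\mu(y-I)}{U(y)} .$$
By (5), $\xi^2U\le C\eta\nu(1+r)$. It follows that
$$|\xi|\le C\nu\sqrt{1+r},\qquad n\int\xi^2g_0\le C\nu B(1+r)\log n .$$
There are at most $n^8\exp(\log^3n)$ pairs $(I,U)$. By Bernstein's inequality, with probability $1-O(n^{-2})$, all of them satisfy
$$\sum_i\xi(y_i)-n\int\xi g_0\le C\nu\sqrt{1+r}\,\log^3n .$$
If $I\in\mathcal I_z$ and $U$ is the function chosen for $f$, then $z\mu(y-I)\le g(y)\le2U(y)$, so $r\le2/z$. By (6) and Lemma 6,
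$$\sum_i\frac DU(y_i)-n\int_S\frac{Dg_0}U\le C\nu\log^3n\int N(z)(1+z^{-1/2})\,dz\le C\Lambda_n\Psi .$$
Substituting these bounds into (7) gives the result. ∎

We now compare $\hat f$ with a fixed candidate density.

**Proposition 8.** *Let $f_1\in\mathcal D$ be non-random, with $f_1\le A\phi$ and $\psi(f_1)\le L_1$. Let $g_1=f_1*\mu$ and $Q=\int(g_0-g_1)^2/g_1$. With probability $1-O(n^{-2})$,*
$$\frac n{16}d(\hat f)^2+2\lambda\langle\hat f'',\hat f''-f_1''\rangle\le C\Lambda_n(1+\psi(\hat f))+8nQ,\tag{8}$$
*where $C$ may depend on $L_1$.*

*Proof.* In the known case, $\prod_i(g_0/g_1)(y_i)$ has mean $(1+Q)^n$. So $\ell_0-\ell(f_1)\le nQ+2\log n$ with probability at least $1-n^{-2}$. Lemma 1 and Proposition 7 then give (8).

In the sample case, $f_1*\hat\mu$ might vanish at an observation, so we mix $f_1$ with a wide density. We have $0\le f_1-f_1^\flat\le CBn^{-4}$ everywhere. By Lemma 6, for some $\delta=C\eta B$,
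$$|f_1*\hat\mu-g_1|\le\sqrt{\delta g_1}+\delta .$$
On $S$, we have $c/B\le\phi_B*\hat\mu\le1/B$. Choose $\alpha=C'B\delta$ so that $\alpha\,\phi_B*\hat\mu\ge3\delta$ on $S$. Then $\alpha\to0$ and $n\alpha\le C\Lambda_n$.

Let $f_2=(1-\alpha)f_1+\alpha\phi_B$ and $q=f_2*\hat\mu$. On $S$,
$$q\ge g_1/4+\delta,\qquad|q-g_1|\le\sqrt{\delta g_1}+C\delta+\alpha g_1 .$$
Also $\int_Sq\ge1-2\alpha$. Therefore
$$\int_S\frac{g_0^2}q\le\int_S\frac{(g_0-q)^2}q+2-\int_Sq\le1+8Q+C\alpha .$$
Markov's inequality for $\prod_i(1_Sg_0/q)(y_i)$, given the error sample, shows that $\ell_0-\ell(f_2)\le8nQ+C\Lambda_n$ with probability $1-O(n^{-2})$. This proves (8) with $f_2$ in place of $f_1$ on the left. Changing $f_2$ to $f_1$ there costs at most
$$2\lambda\alpha\|\hat f''\|\,\|f_1''-\phi_B''\|\le C\Lambda_n(1+\psi(\hat f)).\qquad∎$$

We will use (8) together with the elementary inequality
$$2\langle\hat f'',\hat f''-f_1''\rangle\ge\psi(\hat f)-\psi(f_1).\tag{9}$$

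### A.3 Recovering the Characteristic Function

The next result is the main step. It assumes nothing about the tails or smoothness of $f$.

**Proposition 9.** *Fix $0<\varepsilon<1$ and $p>0$. If $K$ is a positive integer and $f$ is a density with $d(f)^2\le e^{-(1+\varepsilon)K\theta}$, then*
$$|\chi_f(t)-\chi_{f_0}(t)|\le CK^{-p}\qquad\text{whenever }t^2\le2(1-\varepsilon)K/a^2 .$$

*Proof.* We may assume that $K$ is large. We write $\approx$ for equality up to an error that is $O(K^{-p})$ for every $p$, uniformly in $\sigma$, $f$, $f_0$ and $t$. Let $u=f-f_0$. By Lemma 4(ii),
$$\left|\int ue_k/\phi\right|\le Ce^{-cK}\qquad(k\le K).\tag{10}$$

We first show that $f$ is concentrated on $I=[-R,R]$, where $R=K^{1/3}$. For each fixed $m$, Lemma 4(iii) gives $\int x^{2m}e^{-x^2/(2s^2)}f\le C_m$. The mass of $f$ on $R<|x|\le s$ is therefore $O(R^{-2m})$. Let $R'=\max(R,s)$. By symmetry of the errors,
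$$\int_{|x|>R'}f\le2\int_{|y|>R'}f*\mu\le4d(f)^2+4A\int_{|y|>R'}\gamma .$$
Since $R'^2/v\ge Rs/v\ge aR$, the right side is $O(e^{-cR})$. Hence $\int_If\approx1$.

Next, we approximate a square root of $e^{itx}\phi(x)$. Let $G$ be the orthogonal projection of $e^{itx/2}\sqrt{\phi(x)}$ onto the span of the functions $h_k(x/(\sqrt2a))$ with $k\le K/2$. In the variable $x/(\sqrt2a)$, Lemma 3 applies with $\omega=ta/\sqrt2$, and $\omega^2\le(1-\varepsilon)K$. The coefficients with $k>K/2$ are therefore $O(e^{-ck})$. So $G-e^{itx/2}\sqrt\phi$ is $O(e^{-cK})$, both uniformly and in $L^2$. For $V=G/\sqrt\phi$, this gives
$$\sup_I\left|V-e^{itx/2}\right|\approx0,\qquad\int\left|V-e^{itx/2}\right|^2f_0\approx0.\tag{11}$$

Both $G^2$ and $|G|^2$ are $e^{-x^2/(2a^2)}$ times a polynomial of degree at most $K$. They therefore lie in the span of $e_0,\dots,e_K$, and their $L^2$ norms are bounded. By (10),
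$$\int V^2u\approx0,\qquad\int|V|^2u\approx0 .$$
Combining the second of these with (11) gives
$$\int|V|^2f\approx\int|V|^2f_0\approx1\approx\int_I|V|^2f .$$
Because $f$ is non-negative, we deduce that
$$\left|\int_{I^c}V^2f\right|\le\int_{I^c}|V|^2f\approx0 .$$
Therefore
$$\chi_f(t)\approx\int_IV^2f\approx\int V^2f\approx\int V^2f_0\approx\chi_{f_0}(t).\qquad∎$$

### A.4 Constructing $f_+$ and $f_-$

Let $P_T$ be the orthogonal projection onto the frequencies $|t|>T$. We first bound the roughness that a member of $\mathcal F$ can have at high frequencies. We then construct densities that nearly attain the bound.

**Lemma 10.** *As $T\to\infty$, $\sup_{f\in\mathcal F}\psi_\beta(P_Tf)\le L-L_0+o(1)$.*

*Proof.* Otherwise, there are $\varepsilon>0$, $T_m\to\infty$ and $f_m\in\mathcal F$ with $\psi_\beta(f_m-P_{T_m}f_m)\le L_0-\varepsilon$. The bounded functions $f_m/\phi$ have a weak-star convergent subsequence. Along it, $\chi_{f_m}\to\chi_f$ pointwise, for some density $f\le A\phi$. Fatou's lemma gives $\psi_\beta(f)\le L_0-\varepsilon$, contradicting the definition of $L_0$. ∎

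Fix $0<\varepsilon<(L-L_0)/2$. By mixing a near-minimiser of $\psi_\beta$ with a small amount of $\phi$, we obtain a density $f_*$ and a constant $c_*>0$ with
$$c_*\phi\le f_*\le(A-c_*)\phi,\qquad\psi_\beta(f_*)\le L_0+\varepsilon .$$
For odd $K$, let $u=\alpha\phi e_K$, where $\alpha>0$ is chosen so that $\psi_\beta(u)=L-L_0-2\varepsilon$. Let $f_\pm=f_*\pm u$, $g_\pm=f_\pm*\mu$ and $t_K=\sqrt{2K}/a$.

**Lemma 11.** *As $K\to\infty$, uniformly in $\sigma$:*

*(i) $\|u\|^2\sim(L-L_0-2\varepsilon)t_K^{-2\beta}$, and $\|P_Tu\|\sim\|u\|$ if $\limsup T/t_K<1$.*

*(ii) $f_\pm\in\mathcal F$ for large $K$.*

*(iii) $\int(g_+-g_-)^2/g_-=o(e^{-K\theta})$.*

*Proof.* By (4), $\|\phi e_K\|\ge cK^{-1/4}$. By Lemma 3 with $\omega=ta$,
$$|\chi_{\phi e_K}(t)|\le CK^{1/4}\exp\{-a^4(|t|-t_K)^2/4\}.$$
All but a vanishing proportion of both $\|u\|^2$ and $\psi_\beta(u)$ therefore comes from the frequencies with $\big||t|-t_K\big|\le K^{1/4}$. This proves (i), and shows that $\alpha\le CK^{1/4-\beta/2}\to0$.

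Since $t_K\to\infty$ and $f_*$ is fixed, the same concentration gives $\psi_\beta(f_\pm)=\psi_\beta(f_*)+\psi_\beta(u)+o(1)$. The function $u$ is odd, and eventually $|u|\le c_*\phi/2$. This proves (ii). It also gives $g_-\ge c_*\gamma/2$, so by Lemma 4(i), the integral in (iii) is at most $C\alpha^2e^{-K\theta}$. ∎

### A.5 Proving Theorems 1 and 2

*Proof of Theorem 1.* Let $K_n=\log n/\theta$ and $T_n^2=2K_n/a^2$. Then $K_n\to\infty$ and $K_n\le C\log n$, and the claimed risk is $(L-L_0)T_n^{-2\beta}$. We call a quantity *negligible* if it is $O(T_n^{-p})$ for every $p$, uniformly over $\mathcal F$.

For the upper bound, note that $\psi(f_0)\le1+L$. We apply Proposition 8 with $f_1=f_0$ and $Q=0$. Let $u=\hat f-f_0$. By Lemma 1 and (1), $\|u\|^2\le Cn$ always, so the event where (8) fails contributes $O(1/n)$ to the risk. This is negligible.

When (8) holds, (9) and $\Lambda_n=o(\lambda)$ give
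$$\psi(\hat f)\le C,\qquad d(\hat f)^2\le C\lambda/n=n^{-1+o(1)},\qquad\langle\hat f'',u''\rangle\le C\Lambda_n/\lambda .$$
The last bound is negligible. Fix a small $\varepsilon>0$, and apply Proposition 9 with $K=\lfloor(1-\varepsilon)K_n\rfloor$. It shows that $\chi_u$ is negligible on $[-T,T]$, where $T=(1-2\varepsilon)T_n$. Hence $\|u-P_Tu\|$ and $\|u''-P_Tu''\|$ are negligible. It follows that
$$\|P_Tu''\|^2-\|P_Tf_0''\|^2\le2\langle P_T\hat f'',P_Tu''\rangle$$
is bounded above by a negligible quantity. So, up to negligible terms,
$$\|u\|^2\le T^{-4}\|P_Tu''\|^2\le T^{-4}\|P_Tf_0''\|^2\le T^{-2\beta}\psi_\beta(P_Tf_0).$$
We apply Lemma 10 and let $\varepsilon\to0$.

For the lower bound, take $f_\pm$ and $u$ from Lemma 11, with $K$ the least odd integer above $K_n$. Then $t_K\sim T_n$ and $e^{-K\theta}\le1/n$. By Lemma 11(iii), the total variation distance between the laws of the data under $f_+$ and $f_-$ tends to zero. The error sample has the same law under both. Every $\tilde f$ satisfies
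$$\|\tilde f-f_+\|^2+\|\tilde f-f_-\|^2\ge2\|u\|^2,$$
so the larger of its two risks is at least $(1-o(1))\|u\|^2$. We apply Lemma 11(i) and let $\varepsilon\to0$.

Finally, if $\log\sigma/\log n$ does not tend to zero, then $\theta\ge c\log n$ along a subsequence. Use $u=\alpha\phi e_K$, with a fixed odd $K>1/c$, and a fixed $\alpha$ small enough that $|u|\le c_*\phi/2$ and $f_*\pm u\in\mathcal F$. Then $\|u\|$ is bounded below and $ne^{-K\theta}\to0$, so the same argument bounds the risk away from zero. ∎

*Proof of Theorem 2.* We use the optimal-weight calculation of Watson and Leadbetter (1963). Writing $\chi=\chi_{f_0}$, we have
$$2\pi\,\mathbb E\|\tilde f_w-f_0\|^2=\int\left(|1-w|^2|\chi|^2+|w|^2V_n\right)dt,\qquad V_n(t)=\frac{e^{\sigma^2t^2}-|\chi(t)|^2}n .$$
The integrand is at least $|\chi|^2V_n/(|\chi|^2+V_n)$. Hence for every $w$,
$$\mathbb E\|\tilde f_w-f_0\|^2\ge(1-n^{-\varepsilon})\|P_Tf_0\|^2,\qquad T^2=\frac{(1+\varepsilon)\log n}{\sigma^2}.$$
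If $T$ is bounded along a subsequence, the right side is bounded away from zero along it, because $\chi$ is a non-zero entire function.

If $T\to\infty$, choose odd $K$ with $t_K\sim(1+\varepsilon)T$. One of $\|P_Tf_\pm\|$ is at least $\|P_Tu\|$, so Lemma 11 gives the lower bound on letting $\varepsilon\to0$.

For the upper bound, take $w=1_{[-T,T]}$ with $T^2=(1-\varepsilon)\log n/\sigma^2$. The variance is at most $Tn^{-\varepsilon}$. By Lemma 10, the squared bias is at most $(L-L_0+o(1))T^{-2\beta}$. Again we let $\varepsilon\to0$. ∎

### A.6 Proving Theorem 3

In this section, $f_0$ and $j$ are fixed. Write $\mathbf m(f)=(m_1(f),\dots,m_{2j+1}(f))$. Let $\mathcal V(\mathbf m)$ be the infimum of $\psi(f)$ over compactly supported $f\in\mathcal D$ with $\mathbf m(f)=\mathbf m$.

**Lemma 12.** *$\mathcal V$ is finite and continuous near $\mathbf m(f_0)$.*

*Proof.* The function $\mathcal V$ is convex, so it suffices to show that $\mathbf m(f_0)$ is interior to the set where $\mathcal V$ is finite. If it is not, a separating hyperplane gives a non-zero polynomial $q$ with $\int qf_0=0$, and $\int qf\ge0$ for all compactly supported $f\in\mathcal D$. The second condition forces $q\ge0$, which contradicts the first. ∎

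In particular, $\mathcal M_j$ is non-empty. Let $\psi_*=\inf_{\mathcal M_j}\psi$.

**Lemma 13.** *The minimiser $f_{[j]}$ exists and is unique. Moreover, suppose that $f_k\in\mathcal D$, $s_k\to\infty$, $\limsup\psi(f_k)\le\psi_*$, and*
$$\int x^ie^{-x^2/(2s_k^2)}f_k(x)\,dx\to m_i(f_0)\qquad(0\le i\le2j).$$
*Then $\|f_k-f_{[j]}\|_1+\psi(f_k-f_{[j]})\to0$.*

*Proof.* By (1), any subsequence has a further subsequence that converges weakly in $H^2$, and locally uniformly, to some $f\ge0$. The bound on the moment of order $2j$ gives uniform integrability for the lower orders, so $m_i(f)=m_i(f_0)$ for $0\le i<2j$. Fatou's lemma gives $m_{2j}(f)\le m_{2j}(f_0)$. Thus $f\in\mathcal M_j$ and $\psi(f)\le\psi_*$.

The same argument without the exponential factor, applied to a minimising sequence, proves existence. Uniqueness follows from strict convexity, so $f=f_{[j]}$. Finally, $f_k''$ converges strongly because its norm converges, and $f_k$ converges in $L^1$ by Scheffé's lemma. ∎

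The next lemma shows that the extra odd moment costs nothing.

**Lemma 14.** *$\mathcal V(\mathbf m(f_0))\le\psi_*$.*

*Proof.* We modify $f_{[j]}$ in three steps.

1. Multiply by a wide smooth cut-off, and renormalise. This changes $\psi$ and the first $2j$ moments arbitrarily little.
2. Let $c_1=m_{2j}(f_0)-m_{2j}(f_{[j]})\ge0$. Mix the current density with its translate by $R$, giving the translate weight $c_1R^{-2j}$. As $R\to\infty$, this raises $m_{2j}$ by $c_1+o(1)$, and changes the lower moments by $o(1)$.
3. Let $c_2$ be the change now needed in $m_{2j+1}$. Mix the current density with its translate by $\operatorname{sign}(c_2)R'$, giving the translate weight $|c_2|R'^{-2j-1}$. As $R'\to\infty$, this changes $m_{2j+1}$ by $c_2+o(1)$, and the lower moments by $o(1)$.

The last two steps do not increase $\psi$, which is convex and translation invariant. We obtain compactly supported densities whose moment vectors tend to $\mathbf m(f_0)$, with $\limsup\psi\le\psi_*$. The result follows from Lemma 12. ∎

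*Proof of Theorem 3.* Fix $\varepsilon>0$. By Lemma 14, there is a compactly supported $f_1\in\mathcal D$ with $\mathbf m(f_1)=\mathbf m(f_0)$ and $\psi(f_1)\le\psi_*+\varepsilon$. By enlarging $A$, we may assume $f_1\le A\phi$.

We bound $Q$ by a standard moment calculation (see Wu and Yang, 2020). Let $m$ be the common mean. By Jensen's inequality, $g_1(y)\ge c\,\phi_\sigma(y-m)$. Also,
$$\int\frac{\phi_\sigma(y-x)\phi_\sigma(y-x')}{\phi_\sigma(y-m)}\,dy=\exp\frac{(x-m)(x'-m)}{\sigma^2}.$$
The $k$th absolute central moments of $f_0$ and $f_1$ are at most $C^k\sqrt{k!}$. Expanding the exponential gives
$$Q\le C\sum_{k\ge2j+2}\frac{\left(\int(x-m)^k(f_0-f_1)\right)^2}{k!\,\sigma^{2k}}=O(\sigma^{-4j-4}).$$
Thus $nQ=o(\lambda)$. By (8) and (9), with probability tending to 1,
$$\frac n{16\lambda}d(\hat f)^2+\psi(\hat f)\le\psi_*+2\varepsilon .$$
Since $e^\theta\le2(1+\sigma^2)$ and $\sigma^{4j}=o(n/\lambda)$, it follows that $d(\hat f)e^{j\theta}\to0$ in probability. As $s\to\infty$, Lemma 4(iii) now gives
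$$\int x^ie^{-x^2/(2s^2)}\hat f(x)\,dx\to m_i(f_0)\qquad(0\le i\le2j)$$
in probability. Since $\varepsilon$ was arbitrary, we also have $(\psi(\hat f)-\psi_*)_+\to0$ in probability. Applying Lemma 13 along almost surely convergent subsequences completes the proof. ∎
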